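# The Minimum Maneuver Time of a Load-Hoisting Gantry Crane with a One-Way Cart and an Ideal Winch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-optimal commands for a gantry crane with cart velocity in $[0,U_m]$ have been derived by Mountain and Singh for hoisting at a constant rate. This paper determines the limit of what any hoisting law can achieve. The model is a planar point mass on a massless cable, without a small-angle approximation. The cable tension is nonnegative but otherwise unrestricted, and the payload stays below the rail. For every displacement $x_f>0$ and all initial and terminal cable lengths $L_0,L_f$, the infimum $T^*$ of the rest-to-rest maneuver time is characterized by algebraic inequalities in two switch times. Let $D=x_f/U_m$, $a=\sqrt{2L_0/g}$ and $b=\sqrt{2L_f/g}$. Every move, however short, takes longer than $\sqrt{2(L_0+L_f)/g}$, and this constant is sharp. For $D\le 2(\sqrt2-1)\min(a,b)$, one has $T^*=\frac12\big(D+\sqrt{3D^2+4a^2+4b^2}\big)$. For $2ab/(a+b)\le D\le a+b$, one has $T^*=a+b$, independently of the displacement. The rigid-body time $D$ is the infimum exactly when $D\ge a+b$. The lower bounds apply to every winch. The maneuvers which approach them use unlimited tension and hoisting speed.

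## 1. Introduction

The throughput of a crane depends on how quickly it can deliver a payload at rest. A cart with a speed limit needs at least the rigid-body time, which is the displacement divided by the top speed. Suppressing the swing generally costs additional time. Since the hoist changes the pendulum dynamics, it is natural to ask how much of this cost the hoist can recover.

Auernig and Troger [1] studied time-optimal crane motion with a constant hoisting speed. Stein and Singh [2] analyzed a crane of fixed length whose cart velocity is nonnegative and bounded. Stefanatos and Li [3] solved a related problem for a harmonic trap which can move in both directions. Keppler [4] gave a closed form time-displacement law for the linearized fixed-length crane with bounded force.

The closest work is that of Mountain and Singh [5], who added constant-rate hoisting to the model of [2]. They expressed the optimal motion with Bessel functions and followed the switches of the bang-off-bang control as the displacement varies. Their maneuvers are optimal for that hoisting law, which leaves open how much another law could gain.

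Other studies let the length or the frequency be a design variable. González-Resines et al. [6] designed cart and cable trajectories by inverse engineering for small oscillations. Marques Barbosa and Löfberg [7] computed time-optimal container moves numerically. Ternovski et al. [8] solved a minimum-time problem for a telescoping pendulum with a fixed pivot. Hegerfeldt [9] considered an oscillator of controlled frequency on a wagon with bounded acceleration, and showed that a sufficiently wide frequency range recovers the rigid-body time.

The frequency of a crane cannot be chosen so freely. The tension which restores the payload horizontally also lifts it, and its total vertical impulse must equal the weight times the maneuver time. This paper shows that this restriction alone produces a sharp limit. With $D$, $a$, $b$ as in the abstract, nonnegative but unlimited tension, and the payload below the rail, the infimum of the maneuver time is

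$$
T^*=\begin{cases}
\frac12\Big(D+\sqrt{3D^2+4a^2+4b^2}\Big), & 0<D\le 2(\sqrt2-1)\min(a,b),\\[1mm]
a+b, & 2ab/(a+b)\le D\le a+b,\\[1mm]
D, & D\ge a+b .
\end{cases}
$$

Between the first two ranges, $T^*$ is given exactly by a parameter optimization problem. It equals $a+b$ there when $L_0=L_f$.

The proofs use classical tools: the description of the crane by its payload coordinates, which underlies its differential flatness [10], Sturm comparison [11], and the Lagrange multiplier rule [12]. Concentration of an extremal coefficient into point masses is familiar from Lyapunov's inequality and from Krein's problems for strings [13]. The new step is to show that, among all tension histories, an optimal short maneuver needs only two interior impulses.

Section 2 presents the model. Section 3 reduces the time-optimal control problem to a parameter optimization problem. Section 4 derives the closed form and the conditions under which it ceases to be optimal. Section 5 compares the result with constant-rate hoisting. The analysis of the switching function and an approximation argument are given in the appendices.

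## 2. System Model

Let $c$ be the cart position, $x$ the horizontal position of the payload, and $z>0$ its depth below the rail. With payload mass $m$, cable tension $N\ge0$ and cable length $L=\sqrt{(c-x)^2+z^2}$, the exact equations of motion are

$$
\ddot x=q\,(c-x),\qquad \ddot z=g-qz,\qquad \dot c=u,\qquad q=\frac{N}{mL}. \tag{1}
$$

As in [5], the cart velocity is commanded and $0\le u\le U_m$. An *ideal winch* is one which can realize every bounded measurable $q\ge0$. Taking $z$ linear in time gives $q=g/z$, which is the time-varying model of [5].

Divide horizontal lengths by $U_m$ and vertical lengths by $g$, and put $e=c-x$. Then

$$
\ddot x=qe,\qquad \dot e=u-\dot x,\qquad \ddot z=1-qz,\qquad 0\le u\le1,\quad q\ge0,\quad z>0. \tag{2}
$$

Write $D=x_f/U_m$, $a=\sqrt{2L_0/g}$ and $b=\sqrt{2L_f/g}$. Thus $a$ and $b$ are the times of free fall through $L_0$ and $L_f$. A *maneuver* of duration $T$ and displacement $D$ is a solution of Eq. (2) with

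$$
\begin{aligned}
(x,\dot x,e,z,\dot z)(0)&=(0,0,0,a^2/2,0),\\
(x,\dot x,e,z,\dot z)(T)&=(D,0,0,b^2/2,0).
\end{aligned}\tag{3}
$$

In particular, $D=\int_0^Tu\,dt\le T$.

An *impulsive maneuver* is defined in the same way, except that $q$ may be any finite nonnegative measure on $[0,T]$. Positions remain continuous, and $\dot x,\dot z$ have bounded variation. The velocities in Eq. (3) are then taken at $0-$ and $T+$. Every maneuver is an impulsive maneuver.

A solution of $\ddot y+qy=0$ will be called *free*. For each free solution, differentiation gives

$$
\frac{d}{dt}(y\dot x+\dot ye)=\dot yu,\qquad \frac{d}{dt}(y\dot z-\dot yz)=y. \tag{4}
$$

Hence the terminal conditions on $\dot x$ and $e$ are equivalent to

$$
\int_0^T\dot y\,u\,dt=0\quad\text{for every free solution }y. \tag{5}
$$

Let $G(\cdot,\tau)$ be the free solution with value $0$ and slope $1$ at $\tau$, and put $p=G(\cdot,0)$. The coefficient $q$ is *disconjugate* if no nonzero free solution has two zeros in $[0,T]$. By Sturm's separation theorem, this is equivalent to $p>0$ on $(0,T]$. It has two standard consequences, whose Wronskian proofs also apply to measures.

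* **(P1)** $G(t,\tau)$ has the sign of $t-\tau$. By variation of constants, if $f(\tau)=\dot f(\tau)=0$ and $\ddot f+qf$ is a positive function on $(\tau,t)$, then $f(t)>0$.
* **(P2)** The Dirichlet Green's function of each subinterval is nonnegative. Thus, if $\ddot f+qf\le0$ on a subinterval, then $f$ is at least the free solution with the same end values.

## 3. Time-Optimal Control

For $D>0$, the problem is to find

$$
T^*(D)=\inf\{T:\ \text{a maneuver of duration }T\text{ and displacement }D\text{ exists}\}.
$$

Multiplying $u$, $x$ and $e$ by a constant in $(0,1)$ shows that $T^*$ is nondecreasing. The analysis depends on whether $T<a+b$.

**Lemma 1.** *Let $T<a+b$ and $t_0=aT/(a+b)$. For any impulsive maneuver of duration $T$, the function*

$$
\zeta=z-\tfrac12(t-t_0)^2
$$

*is bounded below by a positive constant depending only on $a,b,T$, and $q$ is disconjugate.*

*Proof.* Since $t_0<a$ and $T-t_0<b$, both end values of $\zeta$ are positive. Also $\ddot\zeta=-qz\le0$, so $\zeta$ is at least its smaller end value.

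For a free solution $y$,

$$
d(\dot y\zeta-y\dot\zeta)=\tfrac12(t-t_0)^2\,y\,dq. \tag{6}
$$

If $y>0$ between two zeros, then $\dot y\zeta-y\dot\zeta$ is nondecreasing between them. It is positive at the first zero and negative at the second, a contradiction. ∎

Fix $T<a+b$ and maximize the displacement. The necessary conditions for optimality are analyzed in Appendix A, with the following result.

**Lemma 2.** *Suppose an impulsive maneuver of duration $T<a+b$ has positive displacement. Then the largest displacement $D$ for that duration is attained by an impulsive maneuver with*

$$
q=q_0\,\delta_0+\frac{W}{s_1}\,\delta_{s_1}+\frac{W}{s_2}\,\delta_{T-s_2}+q_T\,\delta_T,\qquad W=\frac{D}{T-s_1-s_2}. \tag{7}
$$

*Here $s_1,s_2>0$, $s_1+s_2\le D<T$, and $u=1$ on $[0,s_1]\cup[T-s_2,T]$.*

The cart first runs ahead of the payload. One impulse throws the payload forward with speed $W$, and a second stops its horizontal motion at the target. The cart then catches up. The impulses at $0$ and $T$, when present, are vertical.

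The end impulses can be found in closed form. The function $p$ is piecewise linear, with

$$
p(s_1)=s_1,\qquad p(T-s_2)=T-D-s_2,\qquad p(T)=(T-D)(1-W).
$$

Its last slope and its integral are

$$
\dot p(T-)=1-\frac{W(T-D)}{s_2},\qquad 2\int_0^Tp\,dt=(T-D)(T-Ws_2)+D(s_1-s_2).
$$

Define

$$
\begin{aligned}
\Gamma_1&=(T-D)\Big[T-W\Big(s_1+\frac{a^2}{s_1}\Big)\Big]-D(s_1-s_2)+a^2-b^2,\\
\Gamma_2&=(T-D)\Big[T-W\Big(s_2+\frac{b^2}{s_2}\Big)\Big]-D(s_2-s_1)+b^2-a^2 .
\end{aligned}\tag{8}
$$

The second identity in Eq. (4), with $y=p$, gives

$$
2p(T)\dot z(T-)=2\int_0^Tp\,dt-a^2+b^2\dot p(T-)=\Gamma_2. \tag{9}
$$

Time reversal gives $-2p(T)\dot z(0+)=\Gamma_1$. Consequently,

$$
q_0=\frac{\Gamma_1}{a^2p(T)},\qquad q_T=\frac{\Gamma_2}{b^2p(T)}. \tag{10}
$$

By Lemma 1, $p(T)>0$. The maneuver of Lemma 2 therefore has $W<1$ and $\Gamma_1,\Gamma_2\ge0$.

**Lemma 3.** *Every impulsive maneuver with $T<a+b$ and $D>0$ satisfies*

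$$
T(T-D)>a^2+b^2. \tag{11}
$$

*In particular, $D<T/2$.*

*Proof.* It suffices to treat the maneuver of Lemma 2. By time reversal, assume $d=s_2-s_1\ge0$. Put $E=W(T-D)$. Then

$$
E-(s_1+s_2)=(D-s_1-s_2)(1-W)\ge0,
$$

so $E\ge2s_1+d$. The inequality $\Gamma_1\ge0$ reads

$$
T(T-D)\ge b^2-a^2+E\Big(s_1+\frac{a^2}{s_1}\Big)-Dd. \tag{12}
$$

We first show that $D<2a$. This is clear if $T\le a$. Otherwise $b^2>(T-a)^2$. Since $s_1+a^2/s_1\ge2a$, Eq. (12) then gives

$$
D(T-d)<2a(T-E)\le2a(T-d).
$$

Substituting $E\ge2s_1+d$ into Eq. (12) now yields

$$
T(T-D)\ge a^2+b^2+2s_1^2+d(2a-D)>a^2+b^2 .
$$

Finally, $a^2+b^2\ge(a+b)^2/2>T^2/2$, so $D<T/2$. ∎

Call a pair $(T,D)$ *feasible* if there are $s_1,s_2$ with

$$
s_1>0,\quad s_2>0,\quad s_1+s_2\le D<T/2,\qquad \Gamma_1\ge0,\quad\Gamma_2\ge0. \tag{13}
$$

Call it *strictly feasible* if both $\Gamma_i$ can be made positive.

**Lemma 4.** *Let $(T,D)$ be feasible.*

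1. *The pair $(\lambda T,\lambda D)$ is strictly feasible for every $\lambda>1$.*
2. *The pair $(T,D')$ is feasible for $0<D'\le D$, and is strictly feasible if $(T,D)$ is.*
3. *If $T<a+b$, there is an impulsive maneuver of duration $T$ and displacement $D$. If $(T,D)$ is strictly feasible, it can be chosen with $u>0$ throughout.*

*Proof.* (1) Multiply $T,D,s_1,s_2$ by $\lambda$. In Eq. (9), the positive term $\int p$ is multiplied by $\lambda^2$ and $\dot p(T-)$ is unchanged. Hence $\Gamma_2$ increases strictly. The same holds for $\Gamma_1$ by symmetry.

(2) First decrease $D$ with $s_1,s_2$ fixed. This increases $\Gamma_1$, because

$$
\frac{\partial\Gamma_1}{\partial D}=-T-s_1+s_2-\frac{T-2D}{T-s_1-s_2}\Big(s_1+\frac{a^2}{s_1}\Big)<0 .
$$

If $D$ reaches $s_1+s_2$, continue with $s_1=\mu D$ and $s_2=(1-\mu)D$, keeping $\mu$ fixed. Then

$$
\Gamma_1=T(T-D)+(1-3\mu)D^2+\text{const},
$$

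which is again decreasing in $D$ for $D<T/2$. The argument for $\Gamma_2$ is symmetric.

(3) Take only the two interior impulses of Eq. (7). Set $u=1$ on the outer intervals and $u=(D-s_1-s_2)/(T-s_1-s_2)$ between them. Then $e(s_1)=s_1$ and $e(T-s_2)=-s_2$, and the horizontal conditions hold.

Eq. (13) implies $W<1$, so $p>0$ on $(0,T]$ and $q$ is disconjugate. Let $z$ solve $\ddot z+qz=1$ with $z(0)=a^2/2$ and $z(T)=b^2/2$. Let $\bar z$ have the same end values and second derivative $1$. The function $\bar z-\frac12(t-t_0)^2$ is affine and positive at both ends, so $\bar z>0$. Property (P2) applied to $z-\bar z$ gives $z\ge\bar z>0$.

The nonnegative impulses of Eq. (10) complete the maneuver. In the strictly feasible case, a small decrease of $s_1$ makes $u$ positive. ∎

For durations above $a+b$, the cart need not slow down at all.

**Lemma 5.** *For every $T>a+b$ there is an impulsive maneuver with $u\equiv1$, and hence with $D=T$.*

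*Proof.* First let $T=a+b+\varepsilon$ with $0<\varepsilon\le\max(a,b)/2$. By time reversal, assume $a\le b$. Put

$$
s_1=a,\qquad h=\frac{(T-a)^2-b^2}{T},\qquad s_2=T-a-h,\qquad W=\frac Th .
$$

Then $\varepsilon\le h\le2\varepsilon\le b$ and $0<s_2\le b$. For small $r_1>0$, define $r_2>0$ by

$$
s_2r_1^2+ar_2^2=ah^2.
$$

Since $r_2=h-O(r_1^2)$, we can fix $r_1<a$ so that $r_1+r_2>h$.

Let $z$ consist of three parabolas with $\ddot z=1$, taking the values $a^2/2$, $r_1^2/2$, $r_2^2/2$, $b^2/2$ at the times $0$, $s_1$, $T-s_2$, $T$. As in the proof of Lemma 4, such a parabola stays positive if it joins $r^2/2$ to $r'^2/2$ in time less than $r+r'$. This holds for all three arcs.

Write $z_i=r_i^2/2$. The slopes at the first junction are

$$
\dot z(s_1-)=\frac{z_1}{a},\qquad \dot z(s_1+)=-\frac{(a+s_2)z_1}{ah},
$$

so the jump is $-Wz_1/s_1$. The jump at the second junction is

$$
-\frac{Wz_2}{s_2}+\frac{b^2-(T-a)^2+hT}{2s_2}=-\frac{Wz_2}{s_2}.
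$$

Also $\dot z(0+)<0<\dot z(T-)$, since $r_1<a$ and $r_2<b$. Thus $z$ is generated by a measure of the form (7), with $D=T$ and $q_0,q_T>0$. With $u\equiv1$ we have $e(s_1)=s_1$ and $e(T-s_2)=-s_2$, so the horizontal conditions hold.

For general $T>a+b$, write

$$
T=(a+\gamma+\varepsilon)+(\gamma+b+\varepsilon),\qquad \gamma>0,\quad 0<\varepsilon\le\min(a,b)/2.
$$

Join two such maneuvers at the intermediate depth $\gamma^2/2$. ∎

The time-optimal control problem can now be replaced by the parameter optimization problem

$$
\Theta(D)=\inf\Big(\{a+b\}\cup\{T<a+b:\ (T,D)\text{ is feasible}\}\Big). \tag{14}
$$

**Theorem 1.** *For the crane (2)–(3) with an ideal winch, and all $a,b,D>0$,*

$$
T^*(D)=\max\{D,\Theta(D)\}.
$$

*The infimum is unchanged if impulses are allowed, or if $q$ is required to be smooth and strictly positive.*

*Proof.* Every impulsive maneuver has $T\ge D$. If $T<a+b$, Lemmas 2 and 3 and Eq. (10) show that the largest displacement for this duration gives a feasible pair. By Lemma 4(2), $(T,D)$ is feasible. This proves the lower bound.

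For the upper bound we use the result of Appendix B. It starts from an impulsive maneuver with $u>0$, duration $T'>\sqrt{a^2+b^2}$ and displacement greater than $D$. It produces maneuvers of displacement $D$, with smooth positive $q$ and duration arbitrarily close to $T'$.

If $(T,D)$ is feasible and $T<a+b$, Lemmas 3 and 4 supply such an impulsive maneuver with $T'=\lambda T$, for every $\lambda>1$ close to $1$. Lemma 5 supplies one for every $T'>\max\{D,a+b\}$. ∎

## 4. Switching Profile Transition

This section follows the solution of Eq. (14) as the displacement grows. The simplest candidate is $s_1=s_2=D/2$. The cart covers half the distance, waits, and covers the other half. For this bang-off-bang profile,

$$
\Gamma_1=\Gamma_2=T(T-D)-\tfrac12D^2-a^2-b^2. \tag{15}
$$

The positive root of Eq. (15) and the threshold in Eq. (11) are, respectively,

$$
T_+=\tfrac12\Big(D+\sqrt{3D^2+4a^2+4b^2}\Big),\qquad T_-=\tfrac12\Big(D+\sqrt{D^2+4a^2+4b^2}\Big).
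$$

At $T=T_+$ the end impulses vanish, and the two remaining impulses coincide with the switches of the cart.

**Theorem 2.** *Under the assumptions of Theorem 1:*

1. *$\min\{T_-,a+b\}\le\Theta(D)\le\min\{T_+,a+b\}$. In particular, $T^*(D)>\sqrt{a^2+b^2}$, and $T^*(D)\to\sqrt{a^2+b^2}$ as $D\to0$.*

2. *Suppose $T_+\le a+b$. Then $T^*(D)=T_+$ if and only if*
$$
3D^2\le4\min(a,b)^2\quad\text{and}\quad(4a^2-D^2)(4b^2-D^2)\ge4D^2T_+^2. \tag{16}
$$

3. *$T^*(D)=T_+$ for $D\le2(\sqrt2-1)\min(a,b)$.*

4. *$T^*(D)=a+b$ for $2ab/(a+b)\le D\le a+b$. Moreover, $T^*(D)=D$ if and only if $D\ge a+b$.*

*Proof.* (1) The lower bound follows from Lemmas 3 and 4(3). If $T_+\le a+b$, then $a^2+b^2\ge T_+^2/2$, and Eq. (15) gives

$$
T_+-D\ge\sqrt2\,D. \tag{17}
$$

Hence $(T_+,D)$ is feasible, which proves the upper bound.

(2) By Lemma 4(1)–(2), feasibility of $(T,D)$ for some $T<T_+$ implies strict feasibility of $(T_+,D)$. The converse holds by continuity. Thus $T^*(D)<T_+$ exactly when $(T_+,D)$ is strictly feasible.

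Fix $T=T_+$, and put $s=D/2$, $A=a^2/s^2$, $B=b^2/s^2$ and $w=D/(T-D)<1$. By symmetry, assume $A\le B$. Eq. (15) gives

$$
A+B+2=\frac{4(1+w)}{w^2},\qquad \frac{T^2}{s^2}=\frac{4(1+w)^2}{w^2}. \tag{18}
$$

In particular, $B>3$. Condition (16) says that $A\ge3$ and $\Delta\ge0$, where

$$
\Delta=(A-1)(B-1)-T^2/s^2 .
$$

The admissible directions at $(s_1,s_2)=(s,s)$ are $(-\varepsilon-\eta,\,-\varepsilon+\eta)$ with $\varepsilon\ge0$ and $\eta\in\mathbb R$. The corresponding derivatives are

$$
\begin{aligned}
\Gamma_1'/D&=-\varepsilon\,[A-1-w(A+1)]-\eta\,(A-3),\\
\Gamma_2'/D&=-\varepsilon\,[B-1-w(B+1)]+\eta\,(B-3).
\end{aligned}
$$

Using Eq. (18), these combine to

$$
(B-3)\Gamma_1'+(A-3)\Gamma_2'=-2\varepsilon D(1-w)\Delta. \tag{19}
$$

Suppose (16) fails. If $A<3$, the direction $\varepsilon=0$, $\eta=1$ makes both derivatives positive. If $A\ge3$ and $\Delta<0$, take $\varepsilon=1$ and choose $\eta$ so that $\Gamma_2'=0$. Then $\Gamma_1'>0$ by Eq. (19), and a slightly larger $\eta$ makes both derivatives positive. In either case $(T_+,D)$ is strictly feasible.

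Suppose (16) holds. Up to an affine function of $(s_1,s_2)$, the product $(T-s_1-s_2)\Gamma_1$ equals

$$
D\Big(s_1^2-\frac{(T-D)a^2}{s_1}-s_2^2\Big).
$$

This is concave on the triangle $s_i>0$, $s_1+s_2\le D$, because Eqs. (16) and (17) give

$$
s_1^3<D^3\le\tfrac43a^2D<(T-D)a^2.
$$

The same argument applies to $\Gamma_2$. Therefore

$$
(T-s_1-s_2)\big[(B-3)\Gamma_1+(A-3)\Gamma_2\big]
$$

is concave. It vanishes at $(s,s)$, where its derivative in every admissible direction is nonpositive by Eq. (19). It is consequently nonpositive on the whole triangle, which excludes strict feasibility.

(3) In this range $\sqrt A,\sqrt B\ge1+\sqrt2$, so $A,B>3$. The inequality $T_+\le a+b$ is equivalent to $(\sqrt A-1)(\sqrt B-1)\ge2$, which holds. Also $(\sqrt A-\sqrt2)(\sqrt B-\sqrt2)\ge1$, which is equivalent to

$$
(A-1)(B-1)\ge(\sqrt A+\sqrt B)^2 .
$$

The right side is at least $T_+^2/s^2$, so part (2) applies.

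(4) The inequality $T_-\ge a+b$ is equivalent to $D\ge2ab/(a+b)$. Also $T_->D$ always. Both statements now follow from part (1) and Theorem 1. ∎

On short moves, the optimal time depends on the cable lengths only through $L_0+L_f$. The optimal cart command is then symmetric in time even when $L_0\ne L_f$.

When $a=b$, the value $T_+$ reaches $2a$ at the end of the range in part (3). Since $T^*$ is nondecreasing, the whole law is explicit:

$$
T^*(D)=\begin{cases}
\frac12\big(D+\sqrt{3D^2+8a^2}\big), & 0<D\le2(\sqrt2-1)a,\\
2a, & 2(\sqrt2-1)a\le D\le2a,\\
D, & D\ge2a .
\end{cases}\tag{20}
$$

## 5. Comparison with Constant-Rate Hoisting

Let $T_c(D)$ be the minimum time in the model of [5].

For $L_0=L_f$, that model has constant frequency $\omega=\sqrt2/a$ and is the one studied in [2]. For $0<D\le2\pi/\omega$,

$$
T_c=\frac{\pi}{\omega}+\frac D2. \tag{21}
$$

To verify this, note that Eq. (5) requires $\int u\phi\,dt=0$ for $\phi=\cos\omega(t-T/2)$. This forces $T>\pi/\omega$. For $T\le2\pi/\omega$, let $u^\circ$ equal $1$ on the two end intervals of length $T-\pi/\omega$, and $0$ between them. The two pulses are half a period apart, so $u^\circ$ satisfies Eq. (5). They occupy the set where $\phi\le\phi_0$, with $\phi_0=-\cos(\omega T/2)>0$. Hence every rest-to-rest command satisfies

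$$
\phi_0\int u=\int u\,(\phi_0-\phi)\le\int u^\circ(\phi_0-\phi)=\phi_0\int u^\circ,
$$

which proves Eq. (21).

For $D>2\pi/\omega$, averaging the rigid-body command with a copy delayed by half a period gives $T_c\le D+\pi/\omega<3D/2$.

The ratio $T_c/T^*$ is at most $\pi/2$ on the first branch of Eq. (20), since $T_+\ge\sqrt2a+D/2$. It increases on the second branch, and decreases on the third up to $D=2\pi/\omega$. Therefore, for $L_0=L_f$,

$$
\max_{D>0}\frac{T_c(D)}{T^*(D)}=\frac12+\frac{\pi}{2\sqrt2}\approx1.611,
$$

with the maximum at $D=2a$. For equal end lengths, no hoisting law saves as much as 38% of the maneuver time, and a saving of 37.9% is possible at this displacement.

For $L_0\ne L_f$, the model of [5] starts and stops the hoist instantaneously. One of these velocity steps would require the cable to push. That model thus omits a time cost which is included in $T^*$, and the figures below use it as published.

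In that model, the derivatives of free solutions are combinations of $J_0(\Phi)$ and $Y_0(\Phi)$, where $\Phi=2T\sqrt{gL(t)}/|L_f-L_0|$. By Eq. (5), the combination vanishing at one end of the maneuver must have an interior zero. Its product with $\sqrt\Phi$ solves $f''+(1+\frac1{4\Phi^2})f=0$. The range of $\Phi$ has length $2\sqrt2\,T/(a+b)$, and the ratio of this length to $\min\Phi$ is $|b-a|/\min(a,b)$. Sturm comparison therefore gives

$$
T_c^2\ge\frac{(a+b)^2}{8}\Big(\pi^2-\frac{(b-a)^2}{4\min(a,b)^2}\Big). \tag{22}
$$

For the numerical example of [5], $L_0=1$ m and $L_f=3$ m. With $g=9.81$ m/s², Eq. (22) gives $T_c>1.36$ s for every positive displacement. Theorem 2 gives the following values.

| Rigid-body time $D$ | Infimum $T^*$ |
|---|---|
| $D\to0$ | $0.903$ s |
| $0<D\le0.469$ s | exactly $T_+$ |
| $0.469\text{ s}<D<0.573$ s | Eq. (14), between $1.224$ s and $1.234$ s |
| $0.573\text{ s}\le D\le a+b$ | $a+b\approx1.234$ s |
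| $D\ge a+b$ | $D$ |

The experiments of [5] use $L_0=0.4$ m and $L_f=0.6$ m, for which $a+b\approx0.635$ s. Their time-optimal maneuvers last 4.01 s, 4.17 s and 4.40 s. For an ideal winch, the corresponding infima are the rigid-body times 3.80 s, 4.10 s and 4.24 s.

## 6. Conclusions

The infimum of the rest-to-rest maneuver time has been determined for a planar nonlinear crane with a one-way, speed-limited cart and an ideal winch. No hoisting law removes the dead time $\sqrt{2(L_0+L_f)/g}$. Short moves obey a quadratic time-displacement law. Over an intermediate range, additional displacement costs no additional time. The swing penalty can be made arbitrarily small exactly when

$$
x_f\ge U_m\Big(\sqrt{2L_0/g}+\sqrt{2L_f/g}\Big).
$$

The lower bounds remain valid when tension limits, clearances or robustness constraints are added. Their sharpness is proved only for the ideal winch. The constructions use large tensions and nonmonotone hoisting, and that of Lemma 5 can bring the payload close to the rail. The exact minimum time under such additional constraints is not determined here.

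## Appendix A. Reduction to Two Interior Impulses

This appendix proves Lemma 2. Throughout, $T<a+b$.

### Existence and necessary conditions

The vertical boundary conditions give $\int z\,dq=T$. By Lemma 1, the total mass of $q$ is bounded uniformly over all impulsive maneuvers. Gronwall's inequality then makes $x,e,z$ uniformly Lipschitz.

A maximizing sequence therefore has a subsequence along which $q$ and $u$ converge weak-\* and $x,e,z$ converge uniformly. The integral form of Eq. (2), the boundary conditions and the positive lower bound on $z$ pass to the limit. A maximizer exists.

The terminal state is a continuously differentiable function of $(q,u)$ in the total variation and $L^\infty$ norms, since it is obtained from linear Volterra equations. The condition $z>0$ is open.

We use the multiplier rule in the following form [12, Theorem 6.1.1]. Suppose a $C^1$ function $f_0$ has a local maximum on a closed convex subset of a Banach space, subject to finitely many $C^1$ constraints $f_i=0$. Then there are $\kappa\ge0$ and $\lambda_i$, not all zero, such that $\kappa f_0+\sum\lambda_if_i$ has nonpositive derivative toward every point of the set.

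Apply this to $f_0=\int u\,dt$, with the terminal values of $e,\dot x,z,\dot z$ as constraints. The four multipliers are terminal data for two free solutions $y$ and $v$. The variations satisfy

$$
\begin{aligned}
d(y\,\delta\dot x+\dot y\,\delta e)&=\dot y\,\delta u\,dt+ye\,d(\delta q),\\
d(v\,\delta\dot z-\dot v\,\delta z)&=-vz\,d(\delta q).
\end{aligned}
$$

Hence there is a nonzero triple $(\kappa,y,v)$ such that

$$
S:=vz-ye\ge0\ \text{ on }[0,T],\qquad S=0\ \text{ on }\operatorname{supp}q, \tag{A.1}
$$

$$
u=1\ \text{ a.e. where }\dot y>-\kappa,\qquad u=0\ \text{ a.e. where }\dot y<-\kappa. \tag{A.2}
$$

The function $S$ is the switching function of the winch.

### Signs of the costates

Let $Q=\operatorname{supp}q\cap(0,T)$. The velocity $\dot x$ starts at zero, becomes positive and returns to zero. Thus $Q$ contains a point where $e>0$ and a later point where $e<0$. Also $u\not\equiv1$, since otherwise $e=p$ would vanish at $T$.

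If $v\equiv0$, Eq. (A.1) makes $y$ vanish at those two points. Then $y\equiv0$ by Lemma 1, so $\kappa>0$ and $u\equiv1$, which is impossible.

Hence $v\not\equiv0$. Eq. (A.1) gives $v(0),v(T)\ge0$. By disconjugacy, $v$ is positive on $(0,T)$, and it is therefore concave.

On $Q$ we have $ye=vz>0$. It follows that $y$ changes sign from positive to negative at its unique zero $t_*$. Since $S(t_*)>0$, the measure $q$ vanishes near $t_*$. Put

$$
Q_-=Q\cap(0,t_*),\quad Q_+=Q\cap(t_*,T),\qquad \sigma=\max Q_-,\quad\sigma'=\min Q_+ .
$$

Then $e>0$ on $Q_-$ and $e<0$ on $Q_+$. On $(\sigma,\sigma')$, the velocity $\dot x$ is a constant $W>0$.

### The cart pauses once

The derivative $\dot y$ is nonincreasing before $t_*$ and nondecreasing afterwards. Thus $\{\dot y<-\kappa\}$ is an interval, possibly empty. The set $\{\dot y=-\kappa\}$ consists of at most two intervals adjacent to it, or of at most one interval if it is empty.

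On the interior of each such level interval, $q=0$. There we may rearrange $u$, preserving its integral, without changing $x$ or $z$. We obtain a maximizer with $u=0$ on one interval $(t_1,t_2)$ and $u=1$ elsewhere. Apply the preceding two subsections to this maximizer, and keep the same notation for its multipliers.

If $t_1=0$, then $e=G(\cdot,t_2)$ after $t_2$, which contradicts $e(T)=0$. Hence $t_1>0$, and symmetrically $t_2<T$. We have

$$
e=p\ \text{ on }[0,t_1],\qquad e=p-G(\cdot,t_1)\ \text{ on }[t_1,t_2],\qquad e=G(\cdot,T)\ \text{ on }[t_2,T]. \tag{A.3}
$$

So $e$ has exactly one zero $t_e$ in $(0,T)$, and

$$
t_1<t_e<t_2,\qquad \sigma<t_e<\sigma'.
$$

We next show that $Q_-=\{\sigma\}$ and $\sigma\le t_1$.

### Tension before the pause

Suppose $\tau\in Q_-$ and $\tau<t_1$. Define $R=vz/p-y$ on $(0,T]$. By Eq. (A.3), $S\ge pR$ on $(0,\sigma]$, and $S=pR$ on $(0,t_1]$.

The Wronskian $v\dot p-\dot vp$ equals $v(0)$, so the derivative of $v/p$ is $-v(0)/p^2$. Eq. (4) gives $\dot pz-p\dot z=a^2/2-\int_0^tp$. Differentiating twice, we obtain

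$$
\ddot R+qR=\frac{F}{p^3},\qquad F=vp^2+v(0)\Big(a^2-2\int_0^tp\Big),\qquad \dot F=3\dot v\,p^2. \tag{A.4}
$$

The function $F$ is positive for small $t>0$, and $v$ is concave. Hence there is $t_F\in(0,T]$ with $F>0$ on $(0,t_F)$ and $F\le0$ on $(t_F,T)$.

At $\tau$, the function $R$ has a local minimum equal to zero. The jump of $\dot R$ there is $-q(\{\tau\})R(\tau)=0$, so $\dot R(\tau)=0$. Also $R(t_*)>0$.

If $t_F\le\tau$, property (P2) on $[\tau,t_*]$ bounds $R$ below by a positive multiple of $G(\cdot,\tau)$. This contradicts $\dot R(\tau)=0$.

Thus $t_F>\tau$, and (P1) gives $R>0$ on $(\tau,\min(t_F,t_*)]$. If $t_F<t_*$, then (P2) gives $R>0$ on $[t_F,t_*]$ as well. Therefore $S>0$ on $(\tau,\sigma]$, which forces $\tau=\sigma$.

This applies to every point of $Q_-$ before $t_1$. If there is such a point, then $Q_-=\{\sigma\}$ and $\sigma<t_1$.

### Tension during the pause

It remains to consider the case $q=0$ on $(0,t_1)$. Suppose, for a contradiction, that $\sigma>t_1$.

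On $[\sigma,\sigma']$, the functions $v,y,\zeta$ are affine and $z$ is quadratic. Write $\dot v=-\nu$ and $\dot\zeta=-k$ there. Put $\hat e=W(t_e-t)$. On this interval $\hat e\le e$, with equality on $[\sigma,t_e]$.

The control $u$ is constant near $\sigma$, so the jump of $\dot S$ at $\sigma$ is $-2q(\{\sigma\})S(\sigma)=0$. Hence $S(\sigma)=\dot S(\sigma)=0$. The polynomial $\hat S=vz-y\hat e$ therefore factors as

$$
\hat S=\tfrac12(t-\sigma)^2\ell(t),
$$

where $\ell$ is affine with slope $-\nu$.

At $t_e$ we have $\hat S=vz>0$. At $\sigma'$ we have $y<0$, and so $\hat S\le S=0$. Consequently $\nu>0$ and

$$
2v(t_e)z(t_e)\le\nu\,(t_e-\sigma)^2(\sigma'-t_e). \tag{A.5}
$$

Since $v(\sigma')>0$, we have $v(t_e)>\nu(\sigma'-t_e)$, and hence

$$
2z(t_e)<(t_e-\sigma)^2. \tag{A.6}
$$

*Case 1: $q(\{0\})=0$.* Then $e=t$ and $\dot z=t$ on $(0,t_1)$. Whether or not there is an impulse at $t_1$, the quantity $e\dot z-\dot ez$ equals $t_1^2$ at $t_1+$. The function $e$ is free during the pause, so Eq. (4) gives

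$$
Wz(t_e)=t_1^2+\int_{t_1}^{t_e}e\,dt>\tfrac12W(t_e-\sigma)^2 .
$$

This contradicts Eq. (A.6).

*Case 2: $q(\{0\})>0$.* Then $S(0)=0$, so $v(0)=0$ and $\dot v(0)>0$. Put $\xi=t_e-t_0$ and $\rho=t_0-\sigma$. Since $2z(t_e)=\xi^2+2\zeta(t_e)>\xi^2$, Eq. (A.6) gives $\rho>0$.

Integrate Eq. (6) for the solution $v$ from $0$ to $t_e$. We have $(t-t_0)^2\ge\rho^2$ on $(0,\sigma]$, and $\int_{(0,\sigma]}v\,dq=\dot v(0)+\nu>\nu$. With all functions evaluated at $t_e$, the result is

$$
2kv>\nu\,(2\zeta+\rho^2).
$$

In particular, $k>0$. Since $\zeta(\sigma')>0$, we also have $\zeta(t_e)>k(\sigma'-t_e)$. The Cauchy–Schwarz inequality now gives

$$
4kvz>\nu\,(2\zeta+\rho^2)(\xi^2+2\zeta)\ge2\nu\zeta\,(\xi+\rho)^2>2k\nu\,(\sigma'-t_e)(t_e-\sigma)^2 .
$$

This contradicts Eq. (A.5).

Thus $Q_-=\{\sigma\}$ and $\sigma\le t_1$ in all cases. The reversal $(t,x,c)\mapsto(T-t,\,D-x,\,D-c)$ exchanges $a$ and $b$, and gives $Q_+=\{\sigma'\}$ with $\sigma'\ge t_2$.

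Put $s_1=\sigma$ and $s_2=T-\sigma'$. Then $e(\sigma)=s_1$, $e(\sigma')=-s_2$ and $D=W(\sigma'-\sigma)$. Also $s_1+s_2\le t_1+T-t_2=D<T$. This is the structure stated in Lemma 2. ∎

## Appendix B. Approximation with a Taut Cable

Consider an impulsive maneuver of duration $T>\sqrt{a^2+b^2}$ and displacement $D'$, with $u>0$ almost everywhere. Let $0<D<D'$. We construct maneuvers of displacement $D$, with smooth positive $q$, whose durations tend to $T$.

Extend $z$ by its end values outside $[0,T]$, and set $q=1/z$ and $u=0$ there. Since $T^2>|a^2-b^2|$, there is a smooth monotone function $z^\sharp$ with $\ddot z^\sharp<1$ which agrees with $z$ outside $[0,T]$. For a nonnegative smooth mollifier $\chi_\eta$ supported in $[-\eta,\eta]$, put

$$
z_\eta=(1-\eta)\,z*\chi_\eta+\eta\,z^\sharp,\qquad q_\eta=\frac{1-\ddot z_\eta}{z_\eta}.
$$

Both functions are smooth and positive. The vertical boundary conditions hold exactly on $[-\eta,T+\eta]$. As $\eta\to0$, $q_\eta$ converges weak-\* to $q$ on $[-1,T+1]$.

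Let $\mathbf y_\eta$ and $\mathbf y$ be fundamental pairs of free solutions for $q_\eta$ and $q$, with the same data at $-1$. By the compactness argument of Appendix A and uniqueness of solutions, $\mathbf y_\eta\to\mathbf y$ uniformly. The derivatives are uniformly bounded and converge at every point which is not an atom of $q$. Hence, using Eq. (5),

$$
\mathbf r_\eta=\int\dot{\mathbf y}_\eta\,u\,dt\to0,\qquad
M_\eta=\int\dot{\mathbf y}_\eta\dot{\mathbf y}_\eta^{\mathsf T}\,u\,dt\to M=\int\dot{\mathbf y}\dot{\mathbf y}^{\mathsf T}\,u\,dt .
$$

The matrix $M$ is nonsingular. Otherwise a nonzero free solution would be constant on $(0,T)$. This would force $q=0$ there, and hence $D'=0$.

For small $\eta$, define

$$
u_\eta=u\,\big(1-\dot{\mathbf y}_\eta^{\mathsf T}M_\eta^{-1}\mathbf r_\eta\big).
$$

Then $\int\dot{\mathbf y}_\eta u_\eta\,dt=0$, and the factor in parentheses tends uniformly to $1$. Multiply $u_\eta$ by $D/\int u_\eta\,dt$, which tends to $D/D'<1$. The resulting control lies in $[0,1]$ for small $\eta$, satisfies Eq. (5), and has integral $D$. Together with $q_\eta$, it is a maneuver of duration $T+2\eta$. ∎
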